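# Asymptotically Optimal Exponents for Online Calibration and Recalibration with Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online forecaster for $K$ outcomes can reach calibration error $\varepsilon$ in about $\varepsilon^{-(K+1)}$ rounds by predicting on a grid. We prove that for every fixed $K\ge3$, at least $\varepsilon^{-(K+3)/2+o(1)}$ rounds are necessary. This holds against an oblivious adversary, even if the forecaster is told the true distribution of each outcome. We also prove that $O_K(\varepsilon^{-K/2-O(K/\log K)})$ rounds suffice, even if the forecaster must keep its average regret to an arbitrary black-box predictor below $\varepsilon$. Hence the optimal calibration exponent is $(1+o(1))K/2$. For the Brier score, the jointly achievable exponents of regret and calibration form a square in the limit of many outcomes, so to leading order there is no tradeoff between the two.

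## 1 Introduction

In online recalibration, a forecaster receives a prediction from a black-box model and replaces it with one of its own. The new predictions should be calibrated, and their loss should be almost as small as the model's. Kuleshov and Ermon (2017) introduced the problem. Okoroafor, Kleinberg and Sun (2023) asked which pairs of polynomial rates for regret and calibration error can be achieved together, and gave a family of achievable pairs for binary outcomes. Their question contains the older problem of finding the optimal rate for calibration alone. We study both problems with $K$ outcomes and solve them to leading order in $K$.

### 1.1 Motivation

**Forecasting a whole distribution.** A classifier with $K$ labels outputs a probability vector. A user whose decision depends on several coordinates needs the whole vector to be calibrated. The classical way to ensure this treats each of about $\varepsilon^{-(K-1)}$ grid points separately. We ask how much of that cost is unavoidable.

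**Repairing past errors.** A forecaster can reuse an old prediction at a moment when the likely outcome will cancel that prediction's accumulated error. It can even build up an error in advance, as a hedge against a later one. Repairs make it possible to beat the grid for binary outcomes (Dagan et al., 2025). A lower bound must defeat all such strategies, and in higher dimension the forecaster has more directions in which to try them.

### 1.2 Problem formulation

Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $e_1,\dots,e_K$ and dimension $d=K-1$. The horizon $T$ is known. In round $t$:

1. An oracle announces $q_t\in\Delta$.
2. The forecaster chooses $p_t\in\Delta$, possibly at random.
3. An outcome $y_t\in\{e_1,\dots,e_K\}$ is revealed, and the forecaster pays $S(p_t,y_t)$.

An adversary chooses $q_t$ and $y_t$. It knows the earlier rounds but not $p_t$. The calibration error and the average regret are
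$$
\mathrm{Cal}_T=\frac1T\sum_{p}\Big\|\sum_{t:\,p_t=p}(y_t-p)\Big\|_1,
\qquad
\mathrm{Reg}_T=\frac1T\sum_{t=1}^T\big(S(p_t,y_t)-S(q_t,y_t)\big).
$$
A pair of positive numbers $(\alpha,\beta)$ is *achievable* if there are forecasters with $\mathbb E\,\mathrm{Reg}_T\le O(T^{-\alpha})$ and $\mathbb E\,\mathrm{Cal}_T\le O(T^{-\beta})$ against every adversary. Here $K$ is fixed and $T\to\infty$.

### 1.3 Our results

Our main result (Theorem 2) is that for every $K\ge3$ an oblivious adversary can force
$$
\mathbb E\,\mathrm{Cal}_T\ \ge\ T^{-2/(K+3)-o(1)} .
$$
With three outcomes the cumulative error is therefore at least $T^{2/3-o(1)}$, which is polynomially more than with two.

The leading term of this exponent is correct. For every Lipschitz proper scoring rule, one forecaster keeps both regret and calibration error at $O(T^{-1/\kappa})$, where $\kappa=K/2+O(K/\log K)$ (Theorem 4). For the Brier score, the set $\mathcal A_K$ of achievable pairs satisfies
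$$
\Big(0,\frac1\kappa\Big]^2\ \subseteq\ \mathcal A_K\ \subseteq\ \Big(0,\frac2{K-1}\Big]\times\Big(0,\frac2{K+3}\Big]
$$
(Theorem 6). Thus the rescaled set $K\mathcal A_K$ converges to the square $[0,2]^2$.

We do not determine the exact exponent for any fixed $K$. Our forecaster comes from the minimax theorem, we make no claim about its running time, and our guarantee for it beats the grid only for large $K$.

### 1.4 Comparison to prior work

**Binary calibration.** Foster and Vohra (1998) obtained cumulative error $O(T^{2/3})$. Qiao and Valiant (2021) gave the first lower bound beyond $\sqrt T$, and Dagan et al. (2025) improved both sides. Noarov (2026) characterizes the binary exponent and places it between $0.58008$ and $0.60791$. We take from Qiao and Valiant and from Dagan et al. the idea of moving the future outcomes, with some probability, to where they cannot repair a past error.

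**A fixed number of outcomes.** Grid methods give $\mathrm{Cal}_T=\tilde O(T^{-1/(K+1)})$ (Mannor and Stoltz, 2010). Hazan and Kakade (2012) asked how many rounds are necessary. For fixed $K$, we know of no published lower bound on the exponent beyond the one inherited from the binary case.

**High dimension.** When the dimension is large compared with $1/\varepsilon$, the number of rounds can be polynomial in the dimension (Peng, 2025; Fishelson and Mohri, 2026). Tang (2027) proves sharp bounds in that regime and surveys related ones. These lower bounds need the dimension to grow with $1/\varepsilon$. Like them, ours uses a tree of time blocks, and like Tang's it hides when something will end. Its new feature is that all levels of the tree share the same $d$ coordinates. One step of our upper bound (Lemma 7) uses the mirrored harmonic weights of Fishelson and Mohri.

**Recalibration.** For binary outcomes, Hu, Tian and Yang (2026) improve on Okoroafor et al. They show that calibration error $\varepsilon$ with squared-loss regret $\varepsilon^2$ takes $\Theta(\varepsilon^{-3})$ rounds, which is polynomially more than calibration alone. Our bound on the regret exponent uses a truthful oracle, as theirs does.

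**Approximation of convex bodies.** The exponent $d/2$ is familiar from polytope approximation (Dudley, 1974). Our cells are a version of Macbeath regions. We count them using the product of primal and polar volumes, following Arya, da Fonseca and Mount (2023). Here the function being approximated changes randomly over time, and every cell ever created must be counted.

## 2 Background

We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball in $\mathbb R^d$, and $\omega=\operatorname{vol}B$.

### 2.1 Proper Scoring Rules

Extend $S(p,\cdot)$ linearly to $\Delta$. We assume that $S$ is proper, meaning $S(\mu,\mu)\le S(p,\mu)$, and Lipschitz, meaning $|S(p,e_i)-S(q,e_i)|\le L_S\|p-q\|_1$. An example is the Brier score $S(p,e_i)=|p-e_i|^2$.

The following estimate appears in Okoroafor et al. for $K=2$. Using properness twice,
$$
\begin{aligned}
S(p,\mu)-S(q,\mu)&\le S(p,\mu)-S(\mu,\mu)+S(\mu,p)-S(p,p)\\
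&=\sum_i(\mu_i-p_i)\big(S(p,e_i)-S(\mu,e_i)\big)\ \le\ KL_S|p-\mu|^2 .
\end{aligned}\tag{1}
$$

### 2.2 Convex Submartingales

A *convex submartingale* is a finite adapted sequence of random convex functions $f_t:\mathbb R^d\to\mathbb R$, on a finite probability space, such that $f_t(w)$ is a submartingale for each $w$.

### 2.3 Convex Geometry

The upper bound uses five classical facts; see Artstein-Avidan, Giannopoulos and Milman (2015). Let $D$ be an origin-symmetric convex body in $\mathbb R^d$ with polar $D^\circ$, and let $Q$ be any convex body. Here $C$ is an absolute constant.

- **John.** Some linear image of $D$ lies between $B$ and $\sqrt d\,B$.
- **Milman.** Some invertible linear image of $D$, and its polar, can each be covered by $C^d$ translates of $B$.
- **Bourgain–Milman.** $\operatorname{vol}D\cdot\operatorname{vol}D^\circ\ge C^{-d}\omega^2$.
- **Rogers–Shephard.** $\operatorname{vol}(Q-Q)\le4^d\operatorname{vol}Q$.
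- **Grünbaum.** A halfspace containing the centroid of $Q$ contains at least a $1/e$ fraction of its volume.

## 3 A Lower Bound via Nested Paraboloids

The adversary moves the mean of the outcome through a stack of lattice paraboloids. Each lattice point is replaced by a small, tilted copy of the whole stack, and this is repeated for $L$ levels. Each level multiplies the number of points by $b^d$ and divides the margins by about $b^2$. This gives the exponent $d/2$.

Any copy may be abandoned early, with probability $b^{-d}$ per step. The tilts ensure that abandoning a copy exposes either the error made inside it or a hedge placed earlier. As a result, the analysis loses the factor $b^{-d}$ only once, and loses only a constant at each level.

In this section and in Appendices A.1 and A.2, $C$ denotes constants depending only on $K$.

### 3.1 Construction

Fix integers $b\ge2$ and $L\ge1$, and set
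$$
m=d-2,\qquad k=b^d,\qquad R=b^{4L},\qquad \eta=\frac1{600d},\qquad H=\frac{2d}\eta .
$$
Write points of $\mathbb R^d$ as $w=(x,u,v)\in\mathbb R^m\times\mathbb R\times\mathbb R$, with the norm $N(w)=b\|x\|_1+|u|+|v|$. When $K=3$ there is no $x$.

**The tree.** A *digit* is a pair $c=(n,a)\in\{0,\dots,b^2-1\}\times\{0,\dots,b-1\}^m$. The $k$ digits are ordered lexicographically, starting with $n$. *Nodes* are strings of at most $L$ digits. *Leaves* are strings of exactly $L$ digits, also ordered lexicographically. Define
$$
\begin{aligned}
\psi_c(x,u,v)&=\big(x-a,\ \ u-2\langle a,x\rangle+|a|^2,\ \ v-n\big),\\
\Lambda(x,u,v)&=\big(Hb\,x,\ \ H^2b^2(5u+v),\ \ -H^2b^2(4u+v)\big).
\end{aligned}
$$
Each node $A$ has an invertible affine chart $\Phi_A$. The root's chart is the identity, and the child $Ac$ has $\Phi_{Ac}=\Lambda\circ\psi_c\circ\Phi_A$. The point of a leaf $\ell$ is $w_\ell=\Phi_\ell^{-1}(0)$. We also use a terminal point $w_\infty=(0,40db^2,-40db^2)$.

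The next lemma says that, in the chart of any node, the entire future lies in the region
$$
\mathcal F=\big\{(x,u,v):\ u/2\le-v\le2u,\ \ u\ge40d\,(b^2+b\|x\|_1)\big\}.
$$

**Lemma 1.** *For every node $A$:*

1. *If $\ell$ is $A$ or a descendant of $A$, then $N(\Phi_Aw_\ell)\le2db^2$.*
2. *If $\ell$ lies in the subtree of $Ac$, where $c=(n,a)$, then $\Phi_Aw_\ell=(x,u,v)$ satisfies $\|x-a\|_1\le\eta$ and $|v-n|\le\eta$.*
3. *If $\ell$ comes after all leaves of $A$, or $\ell=\infty$, then $\Phi_Aw_\ell\in\mathcal F$.*

The proof is in Appendix A.1.

**The outcomes.** Identify $\mathbb R^d$ with the affine hull of $\Delta$ by
$$
w\mapsto(1/K,\dots,1/K)+b^{-2}Ew .
$$
Here $E$ is a linear isomorphism onto the vectors of sum zero, and it depends only on $K$. Take it small enough that every $w$ with $N(w)\le80db^2$ becomes a distribution with all entries at least $1/(2K)$. Let $\|z\|_A$ be $N$ applied to the image of the vector $z$ under the linear part of $\Phi_A$. The definitions give
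$$
\|z\|_{\rm root}\le Cb^3\|z\|_1,\qquad \|z\|_{Ac}\le Cb^2\|z\|_A , \tag{2}
$$
where $\|z\|_1$ is the norm in $\mathbb R^K$.

For $T\ge k^LR$, the adversary proceeds as follows.

1. Mark each non-root node independently with probability $1/k$. A mark cancels the subtrees of that node and of all its later siblings.
2. Visit the remaining leaves in order. At leaf $\ell$, draw $R$ independent outcomes with mean $w_\ell$.
3. Choose a terminal mean, equal to $w_\infty$ with probability $1/2$ and to each vertex $e_i$ with probability $1/(2K)$. Use it in all remaining rounds.

The oracle announces the current mean in every round.

### 3.2 Proof of the Lower Bound

**Theorem 2.** *For every $K\ge3$ and all large $T$, there is an oblivious adversary against which every forecaster has*
$$
\mathbb E\,\mathrm{Cal}_T\ \ge\ T^{-2/(K+3)}\exp\big(-C\sqrt{\log T}\big).
$$

*Proof.* The adversary is fixed, so we may assume the forecaster is deterministic. Then only finitely many forecasts can occur. Fix one of them, $p$.

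A *cut* is a position between consecutive leaves, or at either end of the list of leaves. For a cut $s$, let $Z(s)$ be the sum of $y_t-p$ over the rounds with $p_t=p$ that are played at leaves before $s$. Let $Z(\infty)$ be the same sum over all $T$ rounds. For a node $A$, let $A^-$ and $A^+$ be the cuts just before and just after its leaves. Let $U(A)$ be the expected number of uses of $p$ at those leaves, and put
$$
\Gamma_A=\mathbb E\|Z(A^-)\|_A+\mathbb E\|Z(A^+)\|_A+2k\,\mathbb E\|Z(\infty)\|_A .
$$

We first bound $\Gamma_{\rm root}$. The entries of $Z=Z(\mathrm{root}^+)$ sum to zero, so some entry satisfies $Z_i\ge\|Z\|_1/(2K)$. With conditional probability $1/(2K)$ the terminal mean is $e_i$, and then this entry never decreases. Hence $\mathbb E\|Z\|_1\le4K^2\,\mathbb E\|Z(\infty)\|_1$. By (2),
$$
\Gamma_{\rm root}\le Ckb^3\,\mathbb E\|Z(\infty)\|_1 .
$$

Now apply Lemma 3 below repeatedly, starting at the root. We descend at most $L$ times, so
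$$
U(\mathrm{root})\le(Cb^2)^Lkb^3\,\mathbb E\|Z(\infty)\|_1 .
$$
Each leaf survives with probability at least $(1-1/k)^{kL}\ge4^{-L}$. Summing over $p$ therefore gives
$$
4^{-L}b^{(d+4)L}\le(Cb^2)^Lb^{d+3}\,T\,\mathbb E\,\mathrm{Cal}_T .
$$
Take $L=\lceil\sqrt{\log T}\rceil$ and $b=\lfloor T^{1/((d+4)L)}\rfloor$. Then $2^{-(d+4)L}T\le b^{(d+4)L}\le T$ and $b\le e^L$. Since $d+4=K+3$, the theorem follows. ∎

**Lemma 3.** *For every node $A$, at least one of the following holds.*

1. $U(A)\le C\Gamma_A$.
2. *$A$ has a child $Ac$ with $U(A)-U(Ac)\le C\Gamma_A$ and $\Gamma_{Ac}\le Cb^2\Gamma_A$.*

Here is the idea; Appendix A.2 has the proof. When $p$ is near $A$, the outcomes after $A$ push the $v$-coordinate of $Z$ downward. An error inside $A$ can therefore be repaired after a mark only if its $v$-coordinate is large and positive. But the means sweep through $A$ from low $v$ to high $v$. So, up to a small correction, any such surplus is already visible at one of the two ends of $A$. This controls $Z$ inside $A$, and that in turn limits the use of $p$ outside the nearest child.

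## 4 Recalibration via Convex Submartingales

### 4.1 Reduction

In this section, constants in $O(\cdot)$ depend only on $K$ and $L_S$. Fix $\varepsilon\in(0,1)$ and a finite $\varepsilon$-net $\mathcal P$ of $\Delta$ in $\ell_1$. Rounding $q_t$ to $\mathcal P$ changes the regret by at most $L_S\varepsilon$, so we assume $q_t\in\mathcal P$.

We define a finite zero-sum game. The forecaster keeps a public list $O_t\subseteq\mathcal P$, which starts with one point. In round $t$:

1. The adversary announces $q_t$.
2. The forecaster chooses $p_t\in O_{t-1}$, which the adversary never sees.
3. The adversary announces $y_t$.
4. The forecaster may add one point to the list.

At the end, the adversary chooses $\phi:\mathcal P\to\{\pm1\}^K$ and $\lambda\in\{0,1\}$. The forecaster pays
$$
\sum_t\langle\phi(p_t),y_t-p_t\rangle+\lambda\sum_t\big(S(p_t,y_t)-S(q_t,y_t)\big)+\frac{|O_T|}\varepsilon . \tag{3}
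$$
As in Hart's (2023) proof of calibration, we bound the value of the game by responding to a known mixed strategy.

We use the following estimate twice. Suppose each $p\in\mathcal P$ has an $\mathbb R^K$-valued martingale that is zero until $p$ is listed and has final value $W_p$. If $\sum_p\mathbb E|W_p|^2\le2T$, then Cauchy–Schwarz gives
$$
\sum_p\mathbb E\|W_p\|_1\le\sum_p\sqrt{K\Pr(p\in O_T)\,\mathbb E|W_p|^2}\le\sqrt{2KT\,\mathbb E|O_T|}. \tag{4}
$$

### 4.2 Proof of the Upper Bound

**Theorem 4.** *There is an absolute constant $C_0$ such that the following holds with $\kappa=K/2+C_0K/\log K$. For every Lipschitz proper scoring rule and every $T$, some forecaster has $\mathbb E\,\mathrm{Cal}_T\le O(T^{-1/\kappa})$ and $\mathbb E\,\mathrm{Reg}_T\le O(T^{-1/\kappa})$ against every adversary.*

*Proof.* Let $J(\varepsilon)$ be the bound in Lemma 5 below. Set $\varepsilon=T^{-1/\kappa}$, with $C_0$ large enough that $J(\varepsilon)=O(\varepsilon^3T)$ and $\varepsilon^2T\ge1$.

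*The game has value $O(\varepsilon T)$.* Fix a mixed strategy of the adversary. Let $\mathcal H_t$ be the public history up to and including $q_{t+1}$, and let $\mu_t=\mathbb E[y_t\mid\mathcal H_{t-1}]$. After round $t$, with probability $\varepsilon^2$, list a point of $\mathcal P$ nearest to $\mu_t$. Then $\mathbb E|O_T|\le2\varepsilon^2T$.

This rule determines the joint law of the public history and $\phi$, however the $p_t$ are chosen. So we can define $\phi_t=\mathbb E[\phi\mid\mathcal H_t]$ and, with $\theta=KL_S$,
$$
G_t(w)=\theta|w|^2+\max_{p\in O_t}\Big\{\langle\phi_t(p),p-w\rangle-\theta|w-p|^2\Big\}.
$$
The function $G_t$ is a maximum of affine functions whose coefficients are martingales, and the list only grows. It is therefore a convex submartingale on the affine hull of $\Delta$. It is $O(1)$ on any fixed ball.

Let $p_t$ attain the maximum in $G_{t-1}(\mu_t)$, and put
$$
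c_t=\langle\phi_{t-1}(p_t),\mu_t-p_t\rangle+\theta|\mu_t-p_t|^2=\theta|\mu_t|^2-G_{t-1}(\mu_t).
$$
If the listing step occurs after round $t$, then $G_t(\mu_t)\ge\theta|\mu_t|^2-(1+\theta)\varepsilon$. So whenever $c_t\ge(2+\theta)\varepsilon$, the function $G$ jumps by at least $\varepsilon$ at $\mu_t$ with conditional probability at least $\varepsilon^2$. Apply Lemma 5 to a constant multiple of $G$. It shows that the expected number of these rounds is $O(J(\varepsilon)/\varepsilon^2)=O(\varepsilon T)$. Since $c_t=O(1)$, we get $\mathbb E\sum_tc_t\le O(\varepsilon T)$.

Replacing $y_t$ by $\mu_t$ in (3) changes the expectation of the first sum by $O(\varepsilon T)$, by (4). It changes that of the second by $O(\sqrt T)=O(\varepsilon T)$. After the replacement, (1) shows that the two sums together have expectation at most $\mathbb E\sum_tc_t$. By the minimax theorem, a single mixed strategy of the forecaster pays $O(\varepsilon T)$ against every adversary.

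*Return to the original problem.* Under this strategy, let $x_t$ be the conditional law of $p_t$ given the public history. Draw $p_t$ from $x_t$ with fresh randomness. Likewise, draw each addition to the list from its conditional law given the public history. The expectation of (3) is unchanged.

The sampled $p_t$ now have no effect on the forecaster's later play. An adversary who sees them can therefore be simulated by one who does not, with the same law of the public history. Let the simulator choose $\phi(p)$ as the sign vector of $\sum_tx_t(p)(y_t-p)$. For both $\lambda=0$ and $\lambda=1$ we obtain
$$
\mathbb E\sum_p\Big\|\sum_tx_t(p)(y_t-p)\Big\|_1+\lambda T\,\mathbb E\,\mathrm{Reg}_T+\frac{\mathbb E|O_T|}\varepsilon\le O(\varepsilon T).
$$
The case $\lambda=1$ bounds the regret. The case $\lambda=0$ bounds the first term and gives $\mathbb E|O_T|=O(\varepsilon^2T)$. Finally, by (4), replacing $x_t(p)$ by $\mathbf 1[p_t=p]$ changes the first term by $O(\varepsilon T)$. ∎

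**Lemma 5.** *Let $D\subset\mathbb R^d$ be a symmetric convex body, and let $f_t$ be a convex submartingale with $|f_t|\le1$ on $4D$. For $0<\varepsilon<1$, the expected number of $t$ with $\max_D|f_t-f_{t-1}|\ge\varepsilon$ is at most*
$$
J(\varepsilon)=C_d\,\varepsilon^{-d/2-Cd/\log(d+1)},
$$
*where $C$ is absolute and $C_d$ depends only on $d$.*

The proof is in Appendices A.3 and A.4. It maintains a cover of $D$ by cells on which $f_t$ is affine up to $O(\rho)$, and replaces a cell when it fails. For $\rho$ of order $d^{-1/4}$, the expected number of cells ever created is $C^d\rho^{-d/2}$. Recursing inside each cell reaches precision $\varepsilon$.

## 5 Convergence Rates

**Theorem 6.** *For $K\ge3$ and the Brier score,*
$$
\Big(0,\frac1\kappa\Big]^2\ \subseteq\ \mathcal A_K\ \subseteq\ \Big(0,\frac2{K-1}\Big]\times\Big(0,\frac2{K+3}\Big].
$$
*In particular, $K\mathcal A_K\to[0,2]^2$ in Hausdorff distance.*

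*Proof.* By Theorems 2 and 4, it remains to show $\alpha\le2/d$. Choose $\mu_1,\dots,\mu_T\in\Delta$ with all entries at most $1/2$ and pairwise distances greater than $2r$, where $r=c_KT^{-1/d}\le1/4$. Let $q_t=\mu_t$, and draw $y_t$ independently with mean $\mu_t$. Then
$$
\mathbb E\,\mathrm{Reg}_T=\frac1T\sum_t\mathbb E|p_t-\mu_t|^2 .
$$

Call round $t$ *near* if $|p_t-\mu_t|\le r$, and *far* otherwise. Suppose $\mathbb E\,\mathrm{Reg}_T\le r^2/4$. Then the expected number of far rounds is at most $T/4$. Near rounds have distinct forecasts, so each far round shares its forecast with at most one near round. In expectation, at least $T/2$ near rounds therefore have a forecast that is used only once. Each of them contributes $\|y_t-p_t\|_1\ge1/2$, so $\mathbb E\,\mathrm{Cal}_T\ge1/4$. Hence vanishing calibration error forces regret $\Omega(T^{-2/d})$. ∎

**Swap regret.** Suppose forecast $p$ is used $n_p$ times, with mean outcome $\bar y_p$. The swap regret for the Brier score is $\sum_pn_p|\bar y_p-p|^2$, which is at least $T\,\mathrm{Cal}_T^2/K$ by Cauchy–Schwarz. By Theorem 2, its expectation can be forced to be at least $T^{1-4/(K+3)-o(1)}$. This excludes a bound $C_KT^{1-\delta}$ for all downstream agents with $\delta>0$ independent of $K$, a possibility discussed by Rivkin et al. (2026).

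## References

- Artstein-Avidan, S., Giannopoulos, A., and Milman, V. (2015). *Asymptotic Geometric Analysis, Part I.* AMS.
- Arya, S., da Fonseca, G., and Mount, D. (2023). Economical convex coverings and applications. arXiv:2303.08349.
- Dagan, Y., Daskalakis, C., Fishelson, M., Golowich, N., Kleinberg, R., and Okoroafor, P. (2025). Breaking the $T^{2/3}$ barrier for sequential calibration. arXiv:2406.13668.
- Dudley, R. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- Fishelson, M. and Mohri, M. (2026). High-dimensional online calibration from harmonic weights. arXiv:2610.07740.
- Foster, D. and Vohra, R. (1998). Asymptotic calibration. *Biometrika* 85.
- Hart, S. (2023). Calibrated forecasts: the minimax proof. Preprint.
- Hazan, E. and Kakade, S. (2012). (Weak) calibration is computationally hard. *COLT.*
- Hu, L., Tian, K., and Yang, C. (2026). Optimal recalibration of an online predictor. arXiv:2607.19689.
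- Kuleshov, V. and Ermon, S. (2017). Estimating uncertainty online against an adversary. *AAAI.*
- Mannor, S. and Stoltz, G. (2010). A geometric proof of calibration. *Math. Oper. Res.* 35.
- Noarov, G. (2026). Optimal sequential calibration. arXiv:2612.31356.
- Okoroafor, P., Kleinberg, R., and Sun, W. (2023). Faster recalibration of an online predictor via approachability. arXiv:2310.17002.
- Peng, B. (2025). High dimensional online calibration in polynomial time. *FOCS.*
- Qiao, M. and Valiant, G. (2021). Stronger calibration lower bounds via sidestepping. *STOC.*
- Rivkin, J., Deo-Campo Vuong, R., Kleinberg, R., Onyeze, C., Sinanaj, E., and Tardos, É. (2026). Improved multi-dimensional forecasting for swap regret. arXiv:2606.29533.
- Tang, J. (2027). Sharp bounds for high-dimensional online calibration. arXiv:2612.46695.

## A Appendix

### A.1 Proof of Lemma 1

The inverse maps are
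$$
\psi_c^{-1}(x,u,v)=\big(a+x,\ |a|^2+2\langle a,x\rangle+u,\ n+v\big),\qquad
\Lambda^{-1}(x,u,v)=\Big(\frac x{Hb},\ \frac{u+v}{H^2b^2},\ \frac{-4u-5v}{H^2b^2}\Big).
$$
With the $\ell_1$ norm of $\mathbb R^d$, this gives
$$
\|\Lambda^{-1}w\|_1\le N(w)/(Hb^2). \tag{5}
$$

*Parts 1 and 2.* We induct upward from the leaves, where $\Phi_\ell w_\ell=0$. If part 1 holds at $Ac$, then (5) gives $\Phi_Aw_\ell=\psi_c^{-1}(e)$ with $\|e\|_1\le\eta$. This proves part 2 at $A$. It also gives $N(\Phi_Aw_\ell)\le(2m+1)b^2+3b\eta\le2db^2$.

*Part 3.* Call $(x',u',v')$ *good* if $s=4u'+v'$ satisfies
$$
-s/2\le u'\le s\qquad\text{and}\qquad 1+\|x'\|_1\le6s .
$$
The image of such a point under $\Lambda$ is $(Hbx',\,H^2b^2(s+u'),\,-H^2b^2s)$. The first condition gives the two ratio constraints of $\mathcal F$. Since $H\ge480d$, we also have
$$
H^2b^2(s+u')\ge H^2b^2(1+\|x'\|_1)/12\ge40db^2(1+H\|x'\|_1).
$$
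So $\Lambda$ maps good points into $\mathcal F$.

We induct downward. At the root, $w_\infty\in\mathcal F$. A point after $Ac$ either comes after $A$ or lies under a later sibling of $Ac$. In each case we show that its image $(x',u',v')$ under $\psi_c\circ\Phi_A$ is good.

In the first case, its coordinates $(x,u,v)$ in the chart of $A$ lie in $\mathcal F$. Thus
$$
|u'-u|\le2b\|x\|_1+mb^2\le u/40,\qquad |v'-v|\le b^2\le u/40 .
$$
Hence $s\ge1.8u\ge u'>0$. Also $1+\|x'\|_1\le1+mb+\|x\|_1\le u\le s$.

In the second case, let the sibling's digit be $(n+\nu,a+g)$. Then $\nu\ge0$, the vector $g$ is integral, and $\sigma=|g|^2+\nu\ge\max(1,\|g\|_1)$. For some $(x_0,u_0,v_0)$ of $\ell_1$ norm at most $\eta$,
$$
(x',u',v')=\big(g+x_0,\ \ |g|^2+2\langle g,x_0\rangle+u_0,\ \ \nu+v_0\big).
$$
So $u'$ is within $2\eta\sigma$ of $|g|^2$, and $v'$ is within $\eta\sigma$ of $\nu$. It follows that $s\ge(1-9\eta)\sigma\ge\sigma/2$, and
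$$
u'\ge-2\eta\sigma\ge-s/2,\qquad s-u'\ge(1-7\eta)\sigma\ge0,\qquad 1+\|x'\|_1\le3\sigma\le6s .\qquad ∎
$$

### A.2 Proof of Lemma 3

Write $\|\cdot\|=\|\cdot\|_A$ and $\Gamma=\Gamma_A$.

**Leaves.** Suppose $A$ is a leaf with mean $\mu$. The linear part of each $\psi_c$ fixes the plane $x=0$ pointwise. By (5), $\Lambda$ expands $N$ on this plane by at least $b^2$. So the vector $(0,1,0)$ has $\|\cdot\|$-norm at least $b^{2L}=\sqrt R$. It is a difference of two points of $\Delta$. By convexity, $\|e_i-e_j\|\ge\sqrt R$ for some $i,j$.

Number the leaf's rounds $1,\dots,R$. Let $\chi_t$ indicate that $p$ is used in round $t$, with $\chi_t=0$ if the leaf is cancelled. Put $Y=\sum_t\chi_t(y_t-p)=Z(A^+)-Z(A^-)$. Then
$$
U(A)\,\|\mu-p\|=\|\mathbb EY\|\le\mathbb E\|Y\|\le\Gamma .
$$
Define
$$
\xi_t=\frac1{2K}\Big(\frac{\mathbf 1[y_t=e_i]}{\mu_i}-\frac{\mathbf 1[y_t=e_j]}{\mu_j}\Big).
$$
It has mean zero, it satisfies $|\xi_t|\le1$, and $\mathbb E[\xi_t(y_t-p)]=(e_i-e_j)/(2K)$.

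Let $W_t$ be the martingale $\sum_{r\le t}\chi_r\xi_r$, stopped when its absolute value first reaches $\sqrt R$. Thus $|W_t|\le2\sqrt R$. Let $U'$ be the expected number of uses of $p$ up to the stop. Since $\mathbb EW_R^2\le U'$,
$$
U(A)\le U'+R\Pr(|W_R|\ge\sqrt R)\le2U' .
$$
By the martingale property,
$$
\mathbb E[W_RY]=(\mu-p)\sum_t\mathbb E[\chi_tW_{t-1}]+\frac{U'}{2K}(e_i-e_j).
$$
The left side and the first term on the right each have norm at most $2\sqrt R\,\Gamma$. Hence $U'\le8K\Gamma$, and alternative 1 holds.

**Internal nodes far from $p$.** Let $\pi=\Phi_Ap$, and suppose $N(\pi)>4db^2$. In the chart of $A$, take a linear functional of norm one that attains its norm at $\pi$. By Lemma 1(1), it is at most $-1$ on $\mu-p$ for every leaf mean $\mu$ under $A$. Applying it to $\mathbb E[Z(A^+)-Z(A^-)]$ gives $U(A)\le\Gamma$.

**Internal nodes near $p$.** Now suppose $N(\pi)\le4db^2$. Let $x_i(\cdot)$ and $v(\cdot)$ be the coordinate functionals of the linear part of $\Phi_A$. Each has norm at most one.

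Every $w\in\mathcal F$ with last coordinate $w_v$ satisfies $N(w)\le5|w_v|$ and $-w_v\ge20db^2\ge5N(\pi)$. By Lemma 1(3), if $\mu$ is $w_\infty$ or the mean of a leaf after $A$, then
$$
\|\mu-p\|\le-7\,v(\mu-p). \tag{6}
$$

We claim that if $s$ is the cut just before a child of $A$, or $s=A^+$, then
$$
\mathbb E\|Z(s)\|\le8\Gamma+7\,\mathbb E\,v(Z(s)). \tag{7}
$$
Let $\mathcal E$ be the event that this child is marked and the terminal mean is $w_\infty$. For $s=A^+$, require only the second condition. The event has probability at least $1/(2k)$ and is independent of the play before $s$.

Let $V$ be the conditional mean of $Z(\infty)$ given $\mathcal E$ and the play before $s$. By independence and Jensen's inequality,
$$
\mathbb E\|V\|\le2k\,\mathbb E\|Z(\infty)\|\le\Gamma .
$$
On $\mathcal E$, every mean after $s$ satisfies (6). The vector $V-Z(s)$ is a nonnegative combination of the corresponding vectors $\mu-p$. Therefore
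$$
\|Z(s)\|\le\|V\|-7\,v(V-Z(s))\le8\|V\|+7\,v(Z(s)),
$$
which proves (7).

Let $c^*=(n^*,a^*)$ be a digit that is nearest to $(\pi_v,\pi_x)$ in each coordinate. There are two cases.

*Case 1: $|\pi_v-n^*|>2\eta$.* By Lemma 1(2), a cut $s$ divides the children of $A$ so that $v(\mu-p)\le-\eta$ before $s$ and $v(\mu-p)\ge\eta$ after $s$. Then $\mathbb Ev(Z(s))\le\mathbb Ev(Z(A^-))\le\Gamma$, so (7) gives $\mathbb E\|Z(s)\|\le15\Gamma$. Adding the absolute drifts on the two sides gives $\eta\,U(A)\le31\Gamma$. This is alternative 1.

*Case 2: $|\pi_v-n^*|\le2\eta$.* Group the other children by the first coordinate in which they differ from $c^*$ and by the sign of that difference. This gives $2(m+1)$ runs of consecutive children, some possibly empty. Let $\Theta$ be the maximum of $\mathbb E\|Z(s)\|$ over the cuts bounding the runs. These include the two cuts bounding $Ac^*$.

On each run, the corresponding coordinate of $\mu-p$ has constant sign and absolute value at least $1/2-\eta\ge1/4$. So the expected number of uses of $p$ in each run is at most $8\Theta$.

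On the first run, where $n<n^*$, we have $v(\mu-p)<0$. On the last run, where $n>n^*$, we have $v(\mu-p)>0$. On the other $2m$ runs, $|v(\mu-p)|\le3\eta$. Compare each cut before $Ac^*$ with $A^-$, and each cut after $Ac^*$ with $A^+$. In both cases,
$$
\mathbb E\,v(Z(s))\le\Gamma+3\eta\cdot8m\Theta .
$$
Now (7) gives $\Theta\le15\Gamma+168\eta m\Theta$, and hence $\Theta\le30\Gamma$. Thus
$$
U(A)-U(Ac^*)\le16(m+1)\Theta\le C\Gamma .
$$
By (2), $\Gamma_{Ac^*}\le Cb^2(2\Theta+\Gamma)\le Cb^2\Gamma$. This is alternative 2. ∎

### A.3 Oscillations of a Minimum

From now on, $C$ denotes absolute constants. Fix $0<\rho<1$. A real process *ticks* at time $0$, and afterwards whenever it differs by at least $\rho$ from its value at the previous tick. If it has no tick in $(s,t]$, its values at $s$ and $t$ differ by less than $2\rho$.

**Lemma 7.** *Let $X\subset\mathbb R^d$ be a symmetric convex body, and let $f_t$ be a convex submartingale with $|f_t|\le1$ on $2X$. Let $h$ be a continuous convex function on a compact convex set $Y\subseteq X$, and let $m_t=\min_Y(f_t+h)$. The conditional expected number of ticks of $m_t$ after any stopping time is at most*
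$$
\Xi=\exp(C\sqrt d/\rho^2).
$$

*Proof.* Assume $\min_Yh=0$. Then $|m_t|\le1$, and $0\le h\le2$ at every minimizer. By John's theorem, assume $B\subseteq X\subseteq\sqrt dB$. Put
$$
\delta=\rho/2,\qquad\theta=\delta/10,\qquad n=\lceil\exp(C\sqrt d/\theta^2)\rceil .
$$
We show that, from any starting history, $m_t$ completes $3n$ downcrossings of a given interval $[a,a+\delta]$ with probability less than $1-\theta$.

Suppose otherwise. Let $\sigma_i$ and $\tau_i$ be the start and end of the $i$th downcrossing, with times that do not occur set to the horizon. Let $w_i$ be a minimizer at time $\tau_i$. Take weights $\alpha_j$ proportional to $1/(j-1/2)$ for $1\le j\le n$, with sum one. For $n<i\le2n$, define the past and future averages
$$
P_i=\sum_j\alpha_jw_{i-j},\qquad F_i=\sum_j\alpha_jw_{i+j-1}.
$$

The sequence $F-P$ is a convolution of $w_1,\dots,w_{3n}$. Its Fourier multiplier has modulus $2|\sum_j\alpha_j\sin((j-\frac12)x)|$. This is at most $C/\log n$, because the Fourier series of a square wave has uniformly bounded partial sums. Apply Parseval's identity to the vectors $(w_i,h(w_i))$ and average over $i$. For some deterministic $i$,
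$$
\mathbb E|F_i-P_i|\le\theta^2,\qquad \mathbb E\Big|\sum_j\alpha_j\big(h(w_{i+j-1})-h(w_{i-j})\big)\Big|\le\theta^2 . \tag{8}
$$

Write $z_j=w_{i+j-1}$ and $\tilde f_j=f_{\tau_{i+j-1}}$ for $j\ge1$, and let $\tilde f_0=f_{\sigma_i}$. Define masses $\lambda_j$ and residual points $r_j$ by $\lambda_0=1$, $r_0=P_i$, and
$$
\lambda_j=\lambda_{j-1}-(1-\theta)\alpha_j,\qquad \lambda_jr_j=\lambda_{j-1}r_{j-1}-(1-\theta)\alpha_jz_j .
$$
Then $\lambda_n=\theta$ and $r_n=F_i+(P_i-F_i)/\theta$. By (8), $r_n\in2X$ with probability at least $1-\theta$. On that event all the $r_j$ lie in $2X$, since $r_{j-1}$ is a convex combination of $r_j$ and $z_j$.

Consider
$$
V_j=(1-\theta)\sum_{l\le j}\alpha_l\tilde f_l(z_l)+\lambda_j\tilde f_j(r_j).
$$
At the first $j$ with $r_j\notin2X$, freeze the process at $(1-\theta)\sum_{l<j}\alpha_l\tilde f_l(z_l)+\lambda_{j-1}\tilde f_j(r_{j-1})$ instead. The point $r_{j-1}$ is known at the time of $\tilde f_{j-1}$. Optional stopping and convexity therefore show that $V_j$ is a submartingale, and $|V_j|\le1$. Hence
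$$
\mathbb Ef_{\sigma_i}(P_i)\le\mathbb EV_n\le\mathbb E\sum_j\alpha_j\tilde f_j(z_j)+4\theta .
$$
Adding $h(P_i)$, and using convexity of $h$ and (8), we obtain
$$
\mathbb E\Big[m_{\sigma_i}-\sum_j\alpha_jm_{\tau_{i+j-1}}\Big]\le5\theta .
$$
By our supposition the left side is at least $(1-\theta)\delta-2\theta>5\theta$, a contradiction.

Each interval of length $\delta$ therefore has at most $3n/\theta$ downcrossings in expectation, and at most one more upcrossing. Between consecutive ticks, $m_t$ crosses an interval $[a,a+\delta]$ with $a\in\delta\mathbb Z\cap[-1,1]$. Summing over these $O(1/\rho)$ intervals proves the lemma. ∎

### A.4 Proof of Lemma 5

We first construct one generation of cells.

**Lemma 8.** *Under the hypotheses of Lemma 5, there is an adapted rule for creating cells with the following properties. Each cell has a center $y\in D$, a symmetric convex body $M$ with $y+M\subseteq2D$, and an affine function $\ell$. It is alive from its creation until just before a stopping time.*

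1. *At every time, the sets $y+M/16$ of the living cells cover $D$.*
2. *While a cell is alive, $|f_t-\ell|\le8\rho$ on $y+M/4$.*
3. *The expected number of cells ever created is at most $C^d\rho^{-d/2}\exp(C\sqrt d/\rho^2)$.*

*Proof.* Apply a linear map so that $D$ satisfies the conclusion of Milman's theorem. Let $X=2D$. For $w\in X$ and $\xi\in\mathbb R^d$, define
$$
f_t^*(\xi)=\max_{w'\in X}\{\langle\xi,w'\rangle-f_t(w')\},\qquad g_t(w,\xi)=f_t(w)+f_t^*(\xi)-\langle\xi,w\rangle\ \ge0 .
$$
We will repeatedly use the identity
$$
g_t(w,\xi')+g_t(w',\xi)-g_t(w,\xi)-g_t(w',\xi')=\langle\xi'-\xi,w'-w\rangle . \tag{9}
$$

**Step 1: the cells.** A cell created at time $s$ with center $y\in D$ has
$$
Q=\{\xi:g_s(y,\xi)\le\rho\},\qquad M=\rho\,(Q-Q)^\circ .
$$
Let $\xi_0$ be a subgradient of $f_s$ at $y$. Then $\xi_0+\rho(X-y)^\circ\subseteq Q\subseteq3D^\circ$. Consequently $y+M\subseteq X$ and $(\rho/6)D\subseteq M\subseteq2D$. We claim that
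$$
g_s\le3\rho\quad\text{on }(y+M)\times Q . \tag{10}
$$
Take $v$ in the interior of $M$, and let $\zeta$ be a subgradient of $f_s$ at $y+v$. By (9),
$$
a:=\langle\zeta-\xi_0,v\rangle=g_s(y,\zeta)+g_s(y+v,\xi_0).
$$
If $a>\rho$, convexity puts $\xi=\xi_0+(\rho/a)(\zeta-\xi_0)$ in $Q$. But $\langle\xi-\xi_0,v\rangle=\rho$, which is impossible for interior $v$. So $g_s(y+v,\xi_0)\le\rho$. Another use of (9), together with continuity, gives (10).

Let $\bar\xi$ be the centroid of $Q$. Set $\widehat Q=(\bar\xi+Q)/2$ and $\ell(w)=\langle\bar\xi,w\rangle-f_s^*(\bar\xi)$. The cell dies at the first time $t$ when one of these conditions fails:
$$
f_t-f_s\le5\rho\ \text{ on }y+M/4,\qquad f_t^*-f_s^*\le5\rho\ \text{ on }\widehat Q . \tag{11}
$$
While it lives, $-5\rho\le f_t-\ell\le8\rho$ on $y+M/4$. This is property 2.

At each time, remove the dead cells, and then create cells centered at uncovered points until property 1 holds. This terminates because every $M$ contains $(\rho/6)D$.

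**Step 2: charging deaths to ticks.** A *site* is a pair $(w,\zeta)\in X\times3D^\circ$. It ticks when $f_t(w)$ or $f_t^*(\zeta)$ ticks. Just after the horizon, let all remaining cells die and all sites tick. Apply Lemma 7 with $Y=\{w\}$, and with $Y=X$ and $h=-\langle\zeta,\cdot\rangle$. It shows that a site has at most $3\Xi$ expected ticks after any stopping time.

The *box* of a cell is $(y+M/2)\times Q$. Suppose the cell is created at $s$ and dies at $t$. We show that at least a $C^{-d}$ fraction of its box ticks in $(s,t]$. This is immediate for deaths after the horizon.

- Suppose the first condition in (11) fails at $w_0$. The convex function $f_t-\ell$ then exceeds $5\rho$ on a halfspace containing $w_0$. By (10), $f_t-f_s>2\rho$ on half of $w_0+M/4$, which is a subset of $y+M/2$.
- Suppose the second fails at $\zeta_0=(\bar\xi+\xi_1)/2$ with $\xi_1\in Q$. On $Q$, the function $f_s^*$ exceeds an affine function by between $0$ and $\rho$. So $f_t^*-f_s^*>2\rho$ on the part of $Q$ in some halfspace containing $\zeta_0$. Now apply Grünbaum's inequality to $(\xi_1+Q)/2\subseteq Q$, whose centroid is $\zeta_0$.

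By Bourgain–Milman and Rogers–Shephard, $\operatorname{vol}M\cdot\operatorname{vol}Q\ge C^{-d}\rho^d\omega^2$. At each site of the box that ticks in $(s,t]$, charge the first tick after $s$. Every cell thus charges a set of sites of volume at least $C^{-d}\rho^d\omega^2$.

**Step 3: each tick receives few charges.** Fix a tick of a site $(w,\zeta)$, and consider two cells that charge it. Let the earlier one have data $(s,y,M,Q)$, and the later one $(s',y',M')$. The earlier cell is alive at $s'$, and the site has no tick in $(s,s']$. By (10) and (11),
$$
g_{s'}(w,\xi)\le10\rho\qquad\text{for all }\xi\in\widehat Q .
$$
For $v\in M'/2$, the points $w\pm v$ lie in $y'+M'$. Applying (10) to the later cell gives
$$
f_{s'}(w+v)+f_{s'}(w-v)-2f_{s'}(w)\le6\rho .
$$
Since $g_{s'}\ge0$, it follows that $g_{s'}(w+v,\xi)\le26\rho$ for $\xi\in\widehat Q$. By (9), $|\langle\xi-\xi',v\rangle|\le36\rho$ for all $\xi,\xi'\in\widehat Q$. Therefore
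$$
M'\subseteq144M .
$$
The creation rule gives $y'\notin y+M/16$. So $y+M/5000$ and $y'+M'/5000$ are disjoint.

Sort the cells charging this tick into at most $Cd\log(12/\rho)$ classes, so that the volumes of the bodies $M$ within a class differ by at most a factor of $2$. Let $M_1$ be the body of the earliest cell in a class. The disjoint sets above, for that class, all lie in $w+144M_1$. Comparing volumes, the class has at most $C^d$ members. Each tick therefore receives at most $C^d\log(12/\rho)$ charges.

**Step 4: few sites are ever charged.** Call a site *active* from the first time that $g_t(w,\zeta)\le3\rho$. By (10), only ticks after this time are charged. Let $\mathcal Z$ be the set of sites that ever become active. We claim that
$$
\mathbb E\operatorname{vol}\mathcal Z\le C^d\,\Xi\,\rho^{d/2}\omega^2 . \tag{12}
$$

Let $m_t(z)=\min_{w\in X}\{f_t(w)+|w-z|^2/2\}$ be the Moreau envelope, with minimizer $P_t(z)$. The function $m_t$ is convex, its gradient is $z-P_t(z)$, and both this gradient and $P_t$ are $1$-Lipschitz. Also $g_t(P_t(z),z-P_t(z))=0$. With $z=w+\zeta$, identity (9) therefore gives
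$$
|w-P_t(w+\zeta)|^2\le g_t(w,\zeta). \tag{13}
$$

Put $r=\sqrt\rho$. By our choice of position, $2D+3D^\circ$ has an $r$-net of size $(C/r)^d$. For a net point $z$, watch $m_t(z)$ and $m_t(z+re)$, where $e$ ranges over a $1/2$-net of the unit sphere with at most $5^d$ points. If none of these ticks in $(s,t]$, Taylor's formula gives
$$
|\langle P_t(z)-P_s(z),re\rangle|\le5\rho\quad\text{for each }e .
$$
Hence $|P_t(z)-P_s(z)|\le10r$. By Lemma 7, the entire path of $P_t(z)$ is covered by at most $C^d\Xi$ balls of radius $10r$, in expectation.

If $(w,\zeta)\in\mathcal Z$, then $w+\zeta$ is within $r$ of some net point. By (13), $w$ is within $13r$ of the center of one of that point's balls. The map $(w,\zeta)\mapsto(w,w+\zeta)$ preserves volume, so
$$
\mathbb E\operatorname{vol}\mathcal Z\le(C/r)^d\cdot C^d\Xi\cdot(13r)^dr^d\omega^2 .
$$
This is (12).

**Step 5: counting.** Each site has at most $3\Xi$ expected ticks after it becomes active. Integrating the charges over all sites gives
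$$
C^{-d}\rho^d\omega^2\,\mathbb E[\#\text{cells}]\le C^d\log(12/\rho)\cdot3\Xi\cdot\mathbb E\operatorname{vol}\mathcal Z .
$$
Together with (12), this proves property 3. ∎

*Proof of Lemma 5.* Set $\rho=d^{-1/4}/18$ and $\gamma=9\rho=(16d)^{-1/4}$. The bound in Lemma 8 is then at most $C^d\gamma^{-d/2}$. Let $j$ be the least integer with $2\gamma^j<\varepsilon$.

We first refine time so that each step changes $f$ by at most $\rho\gamma^j$ on $4D$. Suppose an original step takes $f$ to $f^{(i)}$ with probability $\pi_i$.

1. Move linearly, in small deterministic steps, from $f$ up to $\sum_i\pi_if^{(i)}$.
2. Fix a small $\tau>0$ and run a martingale on the weights. Repeatedly take the first two positive weights $\pi_i,\pi_{i'}$, and transfer $\min(\tau,\pi_i,\pi_{i'})$ between them in a fair random direction.

The weights almost surely reach a vertex, with the correct law. The refined process remains a bounded submartingale of convex functions. We prove a bound that is uniform over its finite truncations, and monotone convergence then gives the lemma.

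Apply Lemma 8. For each cell, consider $(f_t-\ell)/\gamma$, started at the cell's creation and stopped at its death. Because the steps are small, this process is bounded by $1$ on $y+M/4$, including at the death time. Lemma 8 therefore applies to it, with $y+M/16$ in place of $D$. Continue for $j$ generations, letting a cell die whenever an ancestor dies. The expected number of cells in generation $j$ is at most
$$
\big(C^d\gamma^{-d/2}\big)^j\le C_d\,\varepsilon^{-d/2-Cd/\log(d+1)} .
$$

At every time, the living cells of generation $j$ cover $D$. On each of them, $f_t$ stays within $\gamma^j$ of a fixed affine function for as long as the cell lives. So an original step that changes $f$ by at least $\varepsilon>2\gamma^j$ somewhere in $D$ must kill one of these cells. Each cell dies only once, which proves the lemma. ∎
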